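\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\HS}{\mathcal{H}}
\newcommand{\Hint}{\mathfrak{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\pv}{\mathrel{\triangleright}}
\newcommand{\nab}{\vec{\nabla}}
\newcommand{\val}[1]{[\![#1]\!]}
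\newcommand{\ov}[1]{\overline{#1}}

\title{On Reducing Hintikka Sets to Equality without Saturating Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steen's Hintikka sets for Church's type theory with primitive equality are
saturated as soon as they contain a negation. We ask whether other definitions
of the connectives avoid this, keeping Steen's properties together with one
property of Brown's that is redundant in the original setting. We show that
Brown-style Hintikka sets can be reduced to equality, by explicit definitions
and without being saturated, if and only if all primitive connectives are
affine. Negation and the quantifiers thus admit such a reduction, and
disjunction does not. We also determine the upward closed sets of three-valued
arguments on which a defined connective can be decided by an unsaturated set,
and we give definitions under which every countable first-order theory with a
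model of at least two elements extends to an unsaturated Hintikka set.
\end{abstract}

\section{Introduction and Preliminaries}

Church's type theory, or classical higher-order logic (HOL), can be based on
equality alone. The idea goes back to Tarski's definition of conjunction from
the biconditional~\cite{Tarski}, and was carried out by Henkin~\cite{Henkin}
and Andrews~\cite{Andrews02}. Steen~\cite{Steen18} formulates Hintikka sets for
this language, and Steen and Benzmüller~\cite{SB} reduce them to the Hintikka
sets of Brown~\cite{Brown}, in which further connectives may be primitive. On
the way they find an \emph{impredicativity gap}. One of Steen's sets is
saturated, i.e., decides every sentence, once it contains a Leibniz equation,
and indeed once it contains any negation, conjunction, disjunction or universal
formula \cite[Lemma~4, Cor.~2]{SB}. Saturation is the counterpart of the cut
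rule~\cite{BBK}, so the unsaturated sets are the ones that matter for cut-free
calculi. Steen~\cite{Steen26} has since shown that in his setting they are all
true in a single model, which has one individual. Brown's sets do not collapse
in this way.

These results concern one particular list of definitions. Is the collapse caused
by that list, or by defining the connectives at all? In other words, can the
definitions be chosen so that the reduction of~\cite{SB} can be reversed, with
unsaturated sets going to unsaturated sets? We consider all definitions by
closed terms built from equality. Hintikka sets are required to have Steen's
properties and Brown's property $\nab^u_=$, which is redundant for the original
definitions. The answer has three parts.
\begin{enumerate}[(1)]
\item For a suitable definition of falsity there is a converse reduction. It
  covers negation, the quantifiers, and every connective that is \emph{affine},
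  i.e., a sum modulo~$2$ of a constant and some of its arguments. No definition
  of any other connective works
  (Theorems~\ref{thm:converse} and~\ref{thm:main}).
\item The obstruction is that, in an unsaturated set, a defined connective is
  always strict in the arguments that determine its value. If the definition
  does not mention individuals, or if there is only one individual, the value
  is moreover an affine function of these arguments (Theorem~\ref{thm:strict}).
  These conditions are exact (Theorem~\ref{thm:class}). It follows that, among
  definitions of a truth function that do not mention individuals, the least
  number of truth table rows that force saturation is the nonlinearity of the
  function (Corollary~\ref{cor:nonlin}).
\item There is a definition of conjunction, correct in all Henkin models, with
  which every countable first-order theory having a model of at least two
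  elements extends to an unsaturated set. The restriction to two or more
  elements cannot be removed (Theorem~\ref{thm:fo}).
\end{enumerate}

Benzmüller, Brown and Kohlhase~\cite{BBK} show that Leibniz equations and
several particular axioms simulate cut. Our negative results instead range over
all definitions of a given constant. Several of our tools are known.
Semivaluations are due to Schütte~\cite{Schuette}, and their three-valued
semantics to Girard~\cite{Girard}. We adapt the possible-values method of
Takahashi~\cite{Takahashi} and Prawitz~\cite{Prawitz}, in the form given to it
by Brown~\cite{Brown} and by Brown and Smolka~\cite{BS}, to hierarchies of
monotone functions like those of Lepage~\cite{Lepage}. Instantiating predicate
variables with an undecided sentence is in the spirit of Päppinghaus's joker
translation~\cite{Paeppinghaus}, and a related fixed instance is used
in~\cite{Steen26}. Finally, our conjunction has a precursor in Löb's
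reduction~\cite{Loeb} of first-order validity to formulas built from the
biconditional and one quantifier. That reduction also exploits the presence of
two individuals, but it changes the predicate letters.

\paragraph{Paper structure.}
The rest of this section fixes notation. Hintikka sets with primitive
connectives are presented in \S\ref{sec:prim}. In \S\ref{sec:def} we state
Steen's properties for an arbitrary definition of negation and derive the
restrictions on defined connectives. The three-valued structures of
\S\ref{sec:struct} supply unsaturated sets. The reduction is treated in
\S\ref{sec:red}, and in \S\ref{sec:use} we determine what can still be achieved
for connectives that are not affine.

\paragraph{Syntax of HOL.}
We follow the notation of~\cite{SB}. The symbol $=$ is object-level equality,
$\equiv$ is identity in the metalanguage, and $\equiv_{\beta\eta}$ is
convertibility. The base types are $o$ and $\iota$, and $\nu\tau$ is the type of
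functions from $\tau$ to $\nu$. The \emph{target} of a type is the base type
reached after supplying all arguments. Every signature contains $=^\tau$ and
countably infinitely many parameters for each type $\tau$. We allow signatures
to be extended by countably many new parameters. A \emph{sentence} is a closed
term of type $o$, and $\ov{s}$ stands for a list $s_1\ldots s_n$ with
$n\geq 0$. A term is \emph{pure} if its only constants are equalities, and
\emph{$\iota$-free} if $\iota$ occurs in none of its types. Substitutions map
variables to closed terms.

\paragraph{Semantics of HOL.}
In a Henkin model the domain of type $o$ is $\two:=\{\T,\F\}$ and $=^\tau$
denotes identity. A \emph{definition} of a truth function $k\colon\two^n\to\two$,
or of the universal quantifier $\Pi^\tau$, is a closed pure term that denotes
it in every Henkin model.

We order $\three:=\{\Un,\T,\F\}$ by $\Un\sqsubseteq\T$ and $\Un\sqsubseteq\F$,
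and tuples componentwise. The Kleene extension $\hat k\colon\three^n\to\three$
has the value $b\in\two$ at $\alpha$ if $k(\beta)\equiv b$ for all
$\beta\in\two^n$ with $\beta\sqsupseteq\alpha$, and the value $\Un$ if there is
no such $b$. For a family in $\three$, the value of $\bigwedge$ is $\T$ if all
members are $\T$, it is $\F$ if some member is $\F$, and it is $\Un$ otherwise.
These operations are monotone.

\paragraph{Logical relations.}
Symmetric, conversion-invariant relations $R$ on the closed terms of the two
base types extend to all types: $f\mathrel{R}g$ iff $f\,s\mathrel{R}g\,t$
whenever $s\mathrel{R}t$. The extension is again symmetric and
conversion-invariant. Induction on $r$ gives the usual \emph{basic lemma}: if
every constant of $r$ is related to itself, and $X\theta\mathrel{R}X\theta'$ for
every free variable $X$ of $r$, then $r\theta\mathrel{R}r\theta'$.

\section{Hintikka sets with primitive connectives}\label{sec:prim}

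Let $L$ be a set of logical constants in addition to the equalities. Each is a
quantifier $\Pi^\tau$ or a \emph{connective}, i.e., a constant for a truth
function $k$, also written $k$. To keep the notion of falsity independent of
$L$, we present Brown-style Hintikka sets as maps $v$ from sentences to
$\three$. We write $s\apart t$ if $v(s=t)\equiv\F$ or $v(t=s)\equiv\F$.

\paragraph{Properties of semivaluations for $L$.}
All terms are closed, and $p$ is a parameter.
\begin{description}[font=\normalfont,itemsep=1pt]
\item[$V_0$:] $v(s)\not\equiv\T$ for some $s$.
\item[$V_{\beta\eta}$:] If $s\equiv_{\beta\eta}t$, then $v(s)\equiv v(t)$.
\item[$V_k$:] $v(k\,\ov{s})\sqsubseteq\hat k(v(\ov{s}))$ for each connective
  $k\in L$, and for $=^o$ read as the biconditional.
\item[$V_\Pi$:] Let $\Pi^\tau\in L$. If $v(\Pi^\tau f)\equiv\T$, then
  $v(f\,s)\equiv\T$ for all $s$. If $v(\Pi^\tau f)\equiv\F$, then
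  $v(f\,w)\equiv\F$ for some parameter $w$.
\item[$V_f$:] If $v(f=^{\nu\tau}g)\equiv\T$, then $v(f\,s=g\,s)\equiv\T$ for
  all $s$. If $v(f=^{\nu\tau}g)\equiv\F$, then $v(f\,w=g\,w)\equiv\F$ for some
  parameter $w$.
\item[$V_m$:] If $v(p\,\ov{s})\equiv\T$ and $v(p\,\ov{t})\equiv\F$, then
  $s_i\apart t_i$ for some $i$.
\item[$V_d$:] If $p\,\ov{s}\apart p\,\ov{t}$ at type $\iota$, then
  $s_i\apart t_i$ for some $i$.
\item[$V_r$:] There is no $s_\iota$ with $s\apart s$.
\item[$V_u$:] If $v(s=^\iota t)\equiv\T$ and $q_\iota\apart r_\iota$, then
  $s\apart q$ or $t\apart r$.
\end{description}
A sentence is \emph{decided} if its value is not $\Un$, and $v$ is
\emph{saturated} if it decides every sentence.

These conditions transcribe Brown's properties \cite[Def.~5.5.4]{Brown}, as
listed in \cite[\S2]{SB}. For the signature $L\equiv\{\neg\}$ used there, a set
of Brown's yields a semivaluation as follows. A sentence $s$ gets the value $\T$
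if the external form $(s^\downarrow)^\sharp$ of its normal form is in the set,
and the value $\F$ if the external negation of $(s^\downarrow)^\sharp$ is.

\section{Hintikka sets with defined connectives}\label{sec:def}

Now let equality be the only logical constant, and let $N$ be any definition of
negation. We abbreviate $N(s=t)$ by $s\neq t$.

\paragraph{Properties of acceptable Hintikka sets relative to $N$.}
Here $\HS$ is a set of sentences.
\begin{description}[font=\normalfont,itemsep=1pt]
\item[$\nab_c$:] $\{s,Ns\}\not\subseteq\HS$.
\item[$\nab_{\beta\eta}$:] $\HS$ is closed under $\equiv_{\beta\eta}$.
\item[$\nab^r_=$:] $(s\neq s)\notin\HS$.
\item[$\nab^s_=$:] If $(s=t)\in\HS$, then $\HS$ is closed under replacing an
  occurrence of $s$ by $t$.
\item[$\nab^+_{\mathfrak b}$:] If $(s=^ot)\in\HS$, then $\{s,t\}\subseteq\HS$
  or $\{Ns,Nt\}\subseteq\HS$.
\item[$\nab^-_{\mathfrak b}$:] If $(s\neq^ot)\in\HS$, then
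  $\{s,Nt\}\subseteq\HS$ or $\{Ns,t\}\subseteq\HS$.
\item[$\nab^+_{\mathfrak f}$:] If $(f=^{\nu\tau}g)\in\HS$, then
  $(f\,s=g\,s)\in\HS$ for all closed $s_\tau$.
\item[$\nab^-_{\mathfrak f}$:] If $(f\neq^{\nu\tau}g)\in\HS$, then
  $(f\,w\neq g\,w)\in\HS$ for some parameter $w_\tau$.
\item[$\nab_m$:] If $\{s,Nt\}\subseteq\HS$ with $s,t$ atomic, then
  $(s\neq t)\in\HS$.
\item[$\nab_d$:] If $(h\,\ov{s}\neq h\,\ov{t})\in\HS$, then
  $(s_i\neq t_i)\in\HS$ for some $i$.
\item[$\nab^u_=$:] If $\{s=^\iota t,\ q\neq^\iota r\}\subseteq\HS$, then $\HS$
  meets both $\{s\neq q,\ t\neq r\}$ and $\{s\neq r,\ t\neq q\}$.
\end{description}
The class of these sets is $\Hint(N)$. Put $v_\HS(s):=\T$ if $s\in\HS$,
$v_\HS(s):=\F$ if $Ns\in\HS$, and $v_\HS(s):=\Un$ otherwise. The terms
\emph{decided} and \emph{saturated} are applied to $\HS$ by way of $v_\HS$.

The first ten properties are Steen's \cite[Def.~3.15]{Steen18}, and the last is
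Brown's. For Steen's negation the last is redundant, so that $\Hint(N)$ is then
the class $\Hint$ of~\cite{SB}. Indeed, a set containing $q\neq r$ is then
saturated, and its equations are symmetric and transitive
\cite[Cor.~1, Lemmas~1(h) and~5(b)]{SB}. A failure of $\nab^u_=$ would thus put
$q=r$ into the set.

We take the head $h$, and the heads of atomic sentences, to be parameters. The
sets constructed below satisfy $\nab_m$ for all sentences and $\nab_d$ for all
closed $h$, so the results also hold under any wider reading.

For our constructions we use the following pure terms, where $P,Q$ have type
$o$:
\[
\begin{array}{rcl@{\qquad}rcl}
\bot_0 &:=& (\lambda P.\lambda Q.\,P)=(\lambda P.\lambda Q.\,Q) &
\top_0 &:=& \bot_0=\bot_0\\
\neg_0 &:=& \lambda P.\,P=\bot_0 &
s\oplus t &:=& \neg_0(s=^o t)\\
\one &:=& (\lambda X_\iota.\lambda Y_\iota.\,X)=(\lambda X_\iota.\lambda Y_\iota.\,Y) &
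\Pi^\tau_0 &:=& \lambda G_{o\tau}.\,G=\lambda X_\tau.\,\top_0
\end{array}
\]
The sentence $\one$ says that there is exactly one individual. The others
define falsity, truth, negation, exclusive disjunction and universal
quantification. We write $\underline{\T}:=\top_0$ and $\underline{\F}:=\bot_0$,
and likewise for tuples.

\paragraph{Derived properties.}

\begin{lemma}[Induced semivaluation]\label{lem:induced}
If $\HS\in\Hint(N)$, then $v_\HS$ is a semivaluation for $L\equiv\emptyset$.
\end{lemma}
\begin{proof}
By $\nab_c$ the map is well defined and satisfies $V_0$. Properties
$V_{\beta\eta}$, $V_k$, $V_f$, $V_d$ and $V_r$ follow from $\nab_{\beta\eta}$,
$\nab^\pm_{\mathfrak b}$, $\nab^\pm_{\mathfrak f}$, $\nab_d$ and $\nab^r_=$,
respectively. For $V_m$ apply $\nab_m$ and then $\nab_d$. The two halves of
$\nab^u_=$ cover the two orientations of $q\apart r$ in $V_u$.
\end{proof}

For the rest of this section, fix an unsaturated semivaluation $v$ and an
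undecided sentence $c$. We use two logical relations. For \emph{compatibility},
put $s\parallel t$ at $o$ iff $\{v(s),v(t)\}\not\equiv\two$, and at $\iota$ iff
$s\apart t$ fails. The relation $\approx$ agrees with $\parallel$ at $\iota$ and
relates all sentences. The two are connected by \emph{masks}, which overwrite
every Boolean input and output by $c$:
\[
m_o:=\lambda P.\,c,\qquad m_\iota:=\lambda X.\,X,\qquad
m_{\nu\tau}:=\lambda G.\lambda X.\,m_\nu(G\,(m_\tau X)).
\]
If $w_\tau$ has target $o$, then every sentence $m_\tau\,w\,\ov{r}$ converts to
$c$. Parts (a) and (b) of the next lemma are essentially \cite[Lemma~6.5]{BS}.

\begin{lemma}[Compatibility and masks]\label{lem:mask}
Let $s,t$ be closed terms and $w$ a parameter, all of type $\tau$.
\begin{enumerate}[(a)]
\item If $s\parallel t$, then $s\apart t$ fails.
\item $w\parallel w$.
\item If $s\parallel t$, then $m_\tau s\approx t$. If $s\approx t$, then
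  $m_\tau s\parallel t$.
\item $m_\tau w\approx w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are proved by simultaneous induction on $\tau$.
\begin{enumerate}[(a)]
\item By symmetry, suppose $v(s=t)\equiv\F$. By $V_f$ there are parameters
  $\ov{w}$ with $v(s\,\ov{w}=t\,\ov{w})\equiv\F$ at a base type. By (b) at the
  argument types, $s\,\ov{w}\parallel t\,\ov{w}$. This contradicts $V_k$ at $o$
  and the definition of $\parallel$ at $\iota$.
\item Take full argument lists with $s_i\parallel t_i$ for all $i$. By (a) at
  the argument types, no $s_i\apart t_i$ holds. Hence
  $w\,\ov{s}\parallel w\,\ov{t}$ by $V_m$ or $V_d$.
\item We use induction on the type. The claims are trivial at $\iota$, and they
  hold at $o$ because $c$ is undecided. Let $f\parallel g$ at type $\nu\tau$ and
  let $q\approx r$. Then $m_\tau q\parallel r$, so $f(m_\tau q)\parallel g\,r$,
  and so $m_\nu(f(m_\tau q))\approx g\,r$. Thus $m_{\nu\tau}f\approx g$. For the
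  second claim interchange $\parallel$ and $\approx$.
\item Combine (b) and (c).\qedhere
\end{enumerate}
\end{proof}

A pure formula $A$ in long $\beta\eta$-normal form is either $X\,\ov{r}$ for a
variable $X$, or an equation
\begin{equation}\label{eq:shape}
(\lambda\ov{Y}.\,A_0)=(\lambda\ov{Y}.\,A_1),
\end{equation}
where $A_0,A_1$ are pure long normal terms of a base type, the \emph{target} of
the equation. The list $\ov{Y}$ may be empty.

\begin{definition}[Exposed variables]
Put $\ex(X\,\ov{r}):=\{X\}$. For an equation~\eqref{eq:shape}, put
$\ex(A):=(\ex(A_0)\cup\ex(A_1))\setminus\{\ov{Y}\}$ if the target is $o$, and
$\ex(A):=\emptyset$ if it is $\iota$. If $C$ is a closed pure term with long
normal form $\lambda P_1\ldots\lambda P_n.\,A$, where $A$ and all $P_i$ have
type $o$, put $J(C):=\{i\mid P_i\in\ex(A)\}$.
\end{definition}

Every exposed variable has target $o$.

\begin{lemma}[Exposure]\label{lem:exposure}
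Let $A$ be a pure long normal formula, and let $A\theta$ be a decided sentence.
\begin{enumerate}[(a)]
\item If $A$ is an equation~\eqref{eq:shape}, then
  $v(A_0\eta=A_1\eta)\equiv v(A\theta)$ for some extension $\eta$ of $\theta$ to
  $\ov{Y}$. If $v(A\theta)\equiv\T$, every extension will do. If
  $v(A\theta)\equiv\F$, one can choose $\eta$ to map $\ov{Y}$ to parameters.
\item If $X\in\ex(A)$, then $(X\theta)\,\ov{r}$ is decided for some closed
  $\ov{r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by iterating $V_f$ and using $V_{\beta\eta}$. Part (b) is proved
by induction on $A$, and is immediate for a variable head. For an equation with
target $o$, take $\eta$ from (a). By $V_k$ both $A_0\eta$ and $A_1\eta$ are
decided, and $X$ is exposed in $A_0$ or in $A_1$.
\end{proof}

\begin{theorem}[Strictness and affinity]\label{thm:strict}
Let $C$ be a closed pure term with the type of an $n$-ary connective, and let
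$J:=J(C)$. There is an affine function $\ell_C\colon\two^J\to\two$, depending
only on $C$, such that the following holds whenever an unsaturated semivaluation
$v$ decides $C\,\ov{s}$.
\begin{enumerate}[(a)]
\item Every $s_i$ with $i\in J$ is decided.
\item If $C\,\ov{t}$ is decided too, and $v(s_i)\equiv v(t_i)$ for all $i\in J$,
  then $v(C\,\ov{s})\equiv v(C\,\ov{t})$.
\item If $C$ is $\iota$-free, or if $\apart$ is empty at type $\iota$, then
  $v(C\,\ov{s})\equiv\ell_C(v(\ov{s})|_J)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[(a)]
\item This is Lemma~\ref{lem:exposure}(b) for the body of $C$.

\item Let $A$ be a pure long normal formula. We claim that
  $A\theta\parallel A\theta'$ whenever
  \begin{enumerate}[(i)]
  \item $X\theta\approx X\theta'$ for all free variables $X$ of $A$, and
  \item $(X\theta)\,\ov{q}\parallel(X\theta')\,\ov{r}$ for all $X\in\ex(A)$ and
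    all full lists $\ov{q},\ov{r}$ of closed arguments.
  \end{enumerate}
  Part (b) is the case where $A$ is the body of $C$, $P_i\theta\equiv s_i$ and
  $P_i\theta'\equiv t_i$.

  We use induction on $A$. For a variable head the claim follows from (ii). Let
  $A$ be an equation~\eqref{eq:shape} for which it fails. By symmetry, assume
  $v(A\theta)\equiv\T$ and $v(A\theta')\equiv\F$. By
  Lemma~\ref{lem:exposure}(a), $\theta'$ has an extension $\eta'$ by parameters
  $Y_i\eta'\equiv w_i$ such that $v(A_0\eta'=A_1\eta')\equiv\F$. Extend $\theta$
  to $\eta$ by the masked witnesses $Y_i\eta:=m\,w_i$. Then
  $v(A_0\eta=A_1\eta)\equiv\T$, and $\eta,\eta'$ satisfy (i) for $A_0$ and $A_1$
  by Lemma~\ref{lem:mask}(d).

  Suppose the target is $o$. A variable exposed in $A_j$ is either exposed in
  $A$ or is some $Y_i$. In the latter case every sentence $(Y_i\eta)\,\ov{q}$
  converts to $c$. So (ii) holds for $A_j$, and $A_j\eta\parallel A_j\eta'$ by
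  induction. All four sentences are decided by $V_k$, so
  $v(A_j\eta)\equiv v(A_j\eta')$ for both $j$. By $V_k$ the two equations then
  cannot have opposite values, a contradiction.

  Suppose the target is $\iota$. Every equality constant has target $o$, and is
  therefore $\approx$-related to itself. The basic lemma gives
  $A_j\eta\approx A_j\eta'$ for both $j$. But $V_u$ gives
  $A_0\eta\apart A_0\eta'$ or $A_1\eta\apart A_1\eta'$, again a contradiction.

\item For a pure long normal formula $A$ whose exposed variables all have type
  $o$, we define an affine function $\ell_A$ of these variables. Along with the
  definition we show, under either hypothesis of (c), that $v(A\theta)$, if
  decided, is the value of $\ell_A$ at the $v(X\theta)$. Then $\ell_C$ is
  $\ell_A$ for the body $A$ of $C$.
  \begin{itemize}
  \item If $A$ is a variable, $\ell_A$ is that variable.
  \item If $A$ is an equation with target $\iota$, put $\ell_A:=\T$. This case
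    does not arise if $C$ is $\iota$-free. If $\apart$ is empty at $\iota$, then
    Lemma~\ref{lem:exposure}(a) excludes the value $\F$.
  \item If $A$ is an equation with target $o$ and some $Y_i$ is exposed in some
    $A_j$, put $\ell_A:=\F$. If $v(A\theta)$ were $\T$, we could extend $\theta$
    with $Y_i\eta:=\lambda\ov{Z}.\,c$. Then $A_j\eta$ would be decided, and so
    would $c$, by Lemma~\ref{lem:exposure}(b).
  \item Otherwise $\ex(A)\equiv\ex(A_0)\cup\ex(A_1)$. Let $\ell_A$ be the
    biconditional of $\ell_{A_0}$ and $\ell_{A_1}$, which is affine. The claim
    follows from Lemma~\ref{lem:exposure}(a), $V_k$ and the induction
    hypothesis.\qedhere
  \end{itemize}
\end{enumerate}
\end{proof}

\section{Three-valued structures}\label{sec:struct}

A \emph{frame} is a family of partially ordered sets $\D_\tau$ as follows.
\begin{itemize}
\item $\D_o$ is $\three$ or $\two$.
\item $\D_\iota$ is a family of nonempty subsets of some set $I$. It is closed
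  under nonempty subsets and ordered by reverse inclusion.
\item $\D_{\nu\tau}$ is an upward closed subset of the set of all monotone maps
  $\D_\tau\to\D_\nu$, ordered pointwise.
\end{itemize}
Define $\eq\colon\D_\tau\times\D_\tau\to\three$ by recursion on $\tau$. At $o$ it
is the Kleene extension of the biconditional. At $\iota$, the value $\eq(a,b)$ is
$\T$ if $a$ and $b$ are the same singleton, $\F$ if they are disjoint, and $\Un$
otherwise. At function types, $\eq(f,g):=\bigwedge_a\eq(f(a),g(a))$.

A \emph{structure for $L$} is a frame with an interpretation of the parameters
under which every term has a value $\val{s}$ in the frame, for every assignment.
Here $=^\tau$, a connective $k$, and $\Pi^\tau$ are interpreted by $\eq$,
$\hat k$, and $f\mapsto\bigwedge_a f(a)$. The structure is \emph{total} if
$\D_o\equiv\two$ and $\D_\iota$ consists of singletons. In that case all orders
are discrete and $\eq$ is identity, so the structure is a Henkin model.

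\begin{lemma}[Properties of $\eq$]\label{lem:eq}
In every frame the following holds at every type.
\begin{enumerate}[(a)]
\item The map $\eq$ is monotone and symmetric, and $\eq(a,a)\not\equiv\F$.
\item If $\eq(a,b)\equiv\T$, then $a\equiv b$.
\item If $\eq(a,b)\not\equiv\F$, then $a$ and $b$ have a least upper bound
  $a\sqcup b$.
\item If $h$ is an element of the frame and $\eq(h(\ov{a}),h(\ov{b}))\equiv\F$,
  then $\eq(a_i,b_i)\equiv\F$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow directly by induction on the type. Part (c) is clear at
$o$, and at $\iota$ the bound is $a\cap b$. At a function type the pointwise least
upper bound exists by induction. It is monotone, and it belongs to the frame by
upward closure. If the conclusion of (d) failed, then
$d:=h(a_1\sqcup b_1,\ldots,a_n\sqcup b_n)$ would lie above both $h(\ov{a})$ and
$h(\ov{b})$. Monotonicity would give $\eq(d,d)\equiv\F$, contrary to (a).
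\end{proof}

For a nonempty set $I$, the \emph{full frame} over $I$ has $\D_o\equiv\three$,
the singletons of $I$ at $\iota$, and all monotone maps at function types. Since
the logical constants are monotone, any interpretation of the parameters makes
it a structure for every $L$. We write $\M(I)$ for such a structure.

In every structure $\val{\bot_0}\equiv\F$, as the arguments $\T,\F$ show. Hence
$\val{\top_0}\equiv\T$, the terms $\neg_0$ and $\oplus$ denote the Kleene
extensions of their truth functions, and $\Pi_0^\tau$ denotes
$f\mapsto\bigwedge_a f(a)$. In contrast, the truth constant of~\cite{SB} is the
equation of $=^o$ with itself, whose value in $\M(I)$ is $\Un$.

\begin{lemma}[The Hintikka set of a structure]\label{lem:set}
Every structure $\M$ for $L$ can be expanded by new parameters so that each
element of $\D_o$ is named and the following holds.
\begin{enumerate}[(a)]
\item The map $s\mapsto\val{s}$ is a semivaluation for $L$.
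\item The set $\HS_\M$ of sentences that have value $\T$ and contain no constant
  from $L$ belongs to $\Hint(\neg_0)$, and $v_{\HS_\M}(s)\equiv\val{s}$ for all
  sentences $s$ without such constants.
\end{enumerate}
In particular, both are unsaturated if $\D_o\equiv\three$.
\end{lemma}
\begin{proof}
Name the elements of $\D_o$. For each closed equation $f=^{\nu\tau}g$ with value
$\F$, add a parameter naming some $a$ with
$\eq(\val{f}(a),\val{g}(a))\equiv\F$. Repeat this step $\omega$ times.

We first prove (b). We have $\val{\neg_0s}\equiv\T$ iff $\val{s}\equiv\F$. This
identifies $v_{\HS_\M}$ and gives $\nab_c$. Conversion preserves values.
Properties $\nab^\pm_{\mathfrak b}$, $\nab^+_{\mathfrak f}$ and $\nab_m$ follow
from the definition of $\eq$, and $\nab^-_{\mathfrak f}$ from the expansion.
Properties $\nab^r_=$, $\nab^s_=$ and $\nab_d$ follow from parts (a), (b) and (d)
of Lemma~\ref{lem:eq}. In $\nab^u_=$, the terms $s$ and $t$ denote the same
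singleton, while $q$ and $r$ denote disjoint sets. One of these sets misses the
singleton, which gives both halves.

The same arguments apply to terms with constants from $L$ and give (a). Here
$V_k$ holds by definition, and the witness in $V_\Pi$ is the one for the
equation $f=\lambda X.\,\top_0$.
\end{proof}

Part (a) of the next theorem is essentially the model existence theorem of
\cite{Brown,BS}. We prove it together with the variant (b), which preserves
unsaturatedness.

\begin{theorem}[Possible values]\label{thm:pv}
Let $v$ be a semivaluation for $L$.
\begin{enumerate}[(a)]
\item There is a total structure in which
  $v(C\,\ov{s})\sqsubseteq\val{C}(\beta)$ for every closed $C$ with the type of
  an $n$-ary connective, all sentences $\ov{s}$, and all $\beta\in\two^n$ with
  $\beta\sqsupseteq v(\ov{s})$. In particular, $v(s)\sqsubseteq\val{s}$ for all
  sentences $s$.
\item If $v$ is unsaturated, there is a structure with $\D_o\equiv\three$ in
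  which $v(s)\sqsubseteq\val{s}$ for all sentences $s$, and
  $v(p)\equiv\val{p}$ for all parameters $p_o$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a set of closed terms of type $\iota$ \emph{coherent} if it contains no
$s,t$ with $s\apart t$. Let $I$ be the set of maximal coherent sets, and put
$[s]:=\{i\in I\mid s\in i\}$. Every coherent set extends to a maximal one. By
$V_r$ and $V_{\beta\eta}$, the set $[s]$ is nonempty and invariant under
conversion of $s$.

\emph{The frame.} We define a relation $s\pv a$ between closed terms and values,
and let $\D_\tau$ be its range at type $\tau$.
\begin{itemize}
\item $s_o\pv b$ iff $v(s)\sqsubseteq b$. Here $b$ ranges over $\two$ in case (a)
  and over $\three$ in case (b).
\item $s_\iota\pv a$ iff $a\subseteq[s]$. Here $a$ ranges over singletons in case
  (a) and over nonempty sets in case (b).
\item $s_{\nu\tau}\pv f$ iff $f\colon\D_\tau\to\D_\nu$ is monotone and
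  $s\,t\pv f(a)$ whenever $t\pv a$.
\end{itemize}
By induction on types, $\pv$ is conversion-invariant on the left and upward
closed on the right. In case (a) we have $\D_o\equiv\two$ by $V_0$ and $V_r$. In
case (b) an undecided sentence shows that $\D_o\equiv\three$. So $\D$ is a frame.

We prove two claims by simultaneous induction on $\tau$.
\begin{enumerate}[(i)]
\item If $s\pv a$ and $t\pv b$ at type $\tau$, then $v(s=t)\sqsubseteq\eq(a,b)$.
\item For every parameter $p_\tau$ there is a value $\hat p$ with $p\pv\hat p$.
\end{enumerate}

\emph{Claim (i).} At $o$ use $V_k$ and monotonicity. At $\iota$, if
$v(s=t)\equiv\F$, then $[s]$ and $[t]$ are disjoint. Let $v(s=t)\equiv\T$, and
take $i\in[s]$ and $j\in[t]$. If $i\not\equiv j$, maximality gives $q\in i$ and
$r\in j$ with $q\apart r$. By $V_u$ we have $s\apart q$ or $t\apart r$, contrary
to coherence. So $[s]$ and $[t]$ are the same singleton.

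At a function type, let $v(s=t)\equiv\T$. Every argument $d$ has some $r\pv d$,
so $V_f$ and the induction hypothesis give $\eq(a(d),b(d))\equiv\T$. If
$v(s=t)\equiv\F$, take the witness $w$ from $V_f$. Then
$\eq(a(\hat w),b(\hat w))\equiv\F$ by both induction hypotheses.

\emph{Claim (ii).} For a full list $\ov{a}$ of argument values, put
\[
S(\ov{a}):=\{p\,\ov{s}\mid s_i\pv a_i\text{ for all }i\}.
\]
This set is nonempty and grows with $\ov{a}$. If $s_i\pv a_i$ and $t_i\pv a_i$,
then $s_i\apart t_i$ fails, by (i) at the argument types and
Lemma~\ref{lem:eq}(a). If the target is $o$, it follows by $V_m$ that
$v(S(\ov{a}))$ does not contain both $\T$ and $\F$, and we let $e(\ov{a})$ be its
least upper bound in $\three$. If the target is $\iota$, then $S(\ov{a})$ is
coherent by $V_d$, and we let $e(\ov{a})$ be the nonempty set
$\bigcap\{[r]\mid r\in S(\ov{a})\}$.

In case (b) put $\hat p(\ov{a}):=e(\ov{a})$, which is monotone in $\ov{a}$. In
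case (a) choose a member of $\two$, or a singleton, above $e(\ov{a})$.
Monotonicity is trivial in that case. In both cases
$p\,\ov{s}\pv\hat p(\ov{a})$ whenever $s_i\pv a_i$ for all $i$. Removing the
arguments one at a time gives $p\pv\hat p$.

\emph{The structure.} Interpret each $p$ by $\hat p$. Every logical constant is
related to its intended value: the equalities by (i), the connectives by $V_k$,
and the quantifiers by $V_\Pi$ and (ii). Let $\varphi$ be an assignment, and let
$\theta$ be any substitution with $X\theta\pv\varphi(X)$ for all $X$. Such a
$\theta$ exists by the definition of $\D$. By induction on $s$, the value
$\val{s}_\varphi$ exists, is monotone in $\varphi$, and satisfies
$s\theta\pv\val{s}_\varphi$. Only abstraction needs comment. The induction
hypothesis and conversion invariance show that the map
$a\mapsto\val{s}_{\varphi[a/X]}$ is monotone and that $(\lambda X.\,s)\theta$ is
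related to it, so this map belongs to the frame.

For sentences we obtain $v(s)\sqsubseteq\val{s}$. In case (a), $C\pv\val{C}$ and
$s_i\pv\beta_i$ give $C\,\ov{s}\pv\val{C}(\beta)$. In case (b),
$\hat p\equiv v(p)$ for Boolean $p$ by construction.
\end{proof}

\begin{corollary}[Model existence]\label{cor:model}
For every definition $N$ of negation, every $\HS\in\Hint(N)$ has a Henkin model.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:induced} and Theorem~\ref{thm:pv}(a).
\end{proof}

\section{Reduction of primitive connectives to equality}\label{sec:red}

\begin{definition}[Reducibility]
A set $L$ is \emph{reducible to equality} if there are a definition $N$ of
negation and definitions of the constants in $L$ with the following property.
For every unsaturated semivaluation $v$ for $L$, some unsaturated
$\HS\in\Hint(N)$ contains $s^*$ whenever $v(s)\equiv\T$. Here $s^*$ is $s$ with
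the constants of $L$ replaced by their definitions, and $\HS$ may use new
parameters.
\end{definition}

We first give a translation $s\mapsto s^\circ$ for arbitrary $L$. It replaces
$\Pi^\tau$ by $\Pi^\tau_0$. An affine connective
$k(\beta)\equiv b\oplus\beta_{i_1}\oplus\dots\oplus\beta_{i_m}$, with distinct
indices, is replaced by
$\lambda\ov{P}.\,\underline{b}\oplus P_{i_1}\oplus\dots\oplus P_{i_m}$. Every
other connective is kept, but is now regarded as a parameter.

\begin{theorem}[Converse reduction]\label{thm:converse}
For every semivaluation $v$ for $L$ there is an $\HS\in\Hint(\neg_0)$, over a
signature with new parameters, such that
\begin{enumerate}[(a)]
\item $v(s)\sqsubseteq v_\HS(s^\circ)$ for all sentences $s$;
\item $v(p)\equiv v_\HS(p)$ for all original parameters $p_o$, and $\HS$ is
  unsaturated if $v$ is;
\item $\HS$ contains the truth table equations
  $k\,\underline{\beta}=\underline{k(\beta)}$ of each connective $k$ that was
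  kept.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the structure $\M$ of Theorem~\ref{thm:pv}(b) if $v$ is unsaturated, and
that of Theorem~\ref{thm:pv}(a) otherwise. For an affine connective $k$, both
$\hat k$ and $\val{k^\circ}$ give $\Un$ if one of the arguments $i_1,\ldots,i_m$
is $\Un$, and the classical value otherwise. Also
$\val{\Pi^\tau_0}\equiv\val{\Pi^\tau}$. Hence $\val{s^\circ}\equiv\val{s}$ for all
$s$. Regard each remaining connective $k$ as a parameter with value $\hat k$, and
take $\HS:=\HS_\M$ from Lemma~\ref{lem:set}.
\end{proof}

For $L\equiv\{\neg\}$ this is a converse to \cite[Theorem~1]{SB}, with $\bot_0$ in
place of the original falsity. In general it leaves one parameter for each
connective that is not affine. These parameters cannot be replaced by
definitions.

\begin{theorem}[Reducible signatures]\label{thm:main}
A set $L$ of connectives and quantifiers is reducible to equality if and only if
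all its connectives are affine.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:converse}. Let $k\in L$ not be affine.
If flipping each argument either always or never changed the value of $k$, then
$k$ would be affine. So there are an index $i$ and rows
$\beta,\beta',\gamma\in\two^n$ such that $\beta$ and $\beta'$ differ only at $i$,
$k(\beta)\not\equiv k(\beta')$, and flipping the $i$th entry of $\gamma$ does not
change $k(\gamma)$. Let $r$ be $k\,\underline{\gamma}$ with its $i$th argument
replaced by a variable $P$. Consider the two sentences
\begin{equation}\label{eq:obstruction}
k\,\underline{\beta}\oplus k\,\underline{\beta'}
\qquad\text{and}\qquad
(\lambda P.\,r)=(\lambda P.\,r).
\end{equation}
Both have the value $\T$ in every $\M(I)$. For the second, note that $r$ has the
value $k(\gamma)$ even when $P$ is $\Un$. By Lemma~\ref{lem:set}(a), some
unsaturated semivaluation makes both true.

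Now let $N$ be any definition of negation and $C$ any definition of $k$. Suppose
that an unsaturated $\HS\in\Hint(N)$ contains the translations
of~\eqref{eq:obstruction}. By Theorem~\ref{thm:pv}(a) we have
$v_\HS(\bot_0)\not\equiv\T$. So the first sentence and $V_k$ show that
$C\,\underline{\beta}$ and $C\,\underline{\beta'}$ are decided and have opposite
values. By Theorem~\ref{thm:strict}(b), $i\in J(C)$. Instantiate the second
sentence with an undecided sentence $c$. By $V_k$, the set $\HS$ then decides an
application of $C$ whose $i$th argument is $c$. This contradicts
Theorem~\ref{thm:strict}(a).
\end{proof}

For disjunction, the sentences~\eqref{eq:obstruction} can be taken to be
$(\bot_0\vee\bot_0)\oplus(\bot_0\vee\top_0)$ and
$(\lambda P.\,\top_0\vee P)=(\lambda P.\,\top_0\vee P)$. Together they force
saturation under every definition of $\vee$, whatever the number of individuals.

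Theorem~\ref{thm:main} remains true if $\nab^u_=$ is dropped from the definition
of $\Hint(N)$. To see this, take a singleton $I$ and add $\one$
to~\eqref{eq:obstruction}. A set that has Steen's ten properties and contains
$\one$ contains every equation at $\iota$. It therefore contains no disequation at
$\iota$, and satisfies $\nab^u_=$ vacuously.

There is also an obstruction to defining equality from connectives and
quantifiers. For Leibniz equality one true instance already simulates
cut~\cite{BBK}. Given a false instance as well, the choice of definition is
irrelevant.

\begin{proposition}[Defined equality]
Let $E_{o\iota\iota}$ be a closed term whose only constants are connectives and
quantifiers. A semivaluation with $v(E\,s\,t)\equiv\T$ and $v(E\,q\,r)\equiv\F$
for some $s,t,q,r$ is saturated.
\end{proposition}
\begin{proof}
Suppose $c$ is undecided. Let $R$ be the logical relation that is $\parallel$ at
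$o$ and relates all closed terms at $\iota$. If $s_i\parallel t_i$ for all $i$,
then $v(\ov{s})$ and $v(\ov{t})$ lie below a common row in $\two^n$. So every
connective is related to itself by $V_k$. Every parameter $w$ is related to some
closed term $w'$: take $\lambda\ov{Z}.\,c$ if its target is $o$, and $w$ itself
otherwise. If $v(\Pi f)\equiv\T$ and $v(\Pi g)\equiv\F$ with witness $w$, then
$f\,w'$ and $g\,w$ have opposite values, so $f\mathrel{R}g$ fails. Thus every
quantifier is related to itself. The basic lemma gives $E\mathrel{R}E$, whence
$E\,s\,t\parallel E\,q\,r$, a contradiction.
\end{proof}

\section{Use Case: Defining Conjunction without Saturation}\label{sec:use}

Theorem~\ref{thm:strict} leaves room for a conjunction that is decided on all four
rows of its truth table, provided that its definition speaks about individuals.
We construct one. Let $X,Y,Z$ have type $\iota\iota$, let $\forall$ stand for
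$\Pi_0$, and put
\begin{align*}
\wedge_0 &:= \lambda P.\lambda Q.\,
  (\lambda G_{ooo}.\,G\,\top_0\,\top_0)=(\lambda G_{ooo}.\,G\,P\,Q),\\
B(X,Y,P) &:= \forall Z.\,\big(((X=Z)=(Y=Z))=P\big),\\
A(P,Q) &:= \forall X.\,\forall Y.\,\big((B(X,Y,P)=B(X,Y,Q))=Q\big),\\
\wedge_1 &:= \lambda P.\lambda Q.\,
  A(P,Q)\oplus\big(\one\wedge_0(P\wedge_0\neg_0Q)\big).
\end{align*}
The term $\wedge_0$ is the usual definition of conjunction~\cite{Andrews02}, with
$\top_0$ as truth.

\begin{lemma}[Two conjunctions]\label{lem:conj}
\leavevmode
\begin{enumerate}[(a)]
\item In $\M(I)$, the value of $P\wedge_0Q$ is $\F$ if $P$ or $Q$ is $\F$, and
  $\Un$ otherwise.
\item The term $\wedge_1$ is a definition of conjunction.
\item If $|I|\geq2$, then in $\M(I)$ the term $\wedge_1$ agrees with conjunction
  on $\two^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(a)]
\item If an argument is $\F$, a projection for $G$ gives the value $\F$. Otherwise
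  no $G$ gives $\F$, by Lemma~\ref{lem:eq}(d), and the constant map $\Un$ gives
  $\Un$.
\item Consider a Henkin model with at least two individuals. Its domain at
  $\iota\iota$ has at least three elements, namely the identity and two constant
  maps. If $X$ and $Y$ are equal, then $B(X,Y,P)$ has the value of $P$. If they
  differ, then $(X=Z)=(Y=Z)$ is false when $Z$ is $X$, and true when $Z$ is a
  third element. So $B(X,Y,P)$ is false for both values of $P$.

  The body of $A(P,Q)$ therefore has the value of $(P=Q)=Q$, i.e., of $P$, when
  $X$ and $Y$ are equal, and the value of $Q$ when they differ. Hence $A(P,Q)$ is
  the conjunction of $P$ and $Q$. The second summand in $\wedge_1$ is false,
  because $\one$ is.

  With one individual, $X$ and $Y$ are always equal, so $A(P,Q)$ has the value of
  $P$. The sum is then $P\oplus(P\wedge\neg Q)$, which is again $P\wedge Q$.
\item In $\M(I)$ the domain $\D_{\iota\iota}$ consists of all maps on the discrete
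  set $\D_\iota$, and $\eq$ is two-valued identity on it. So the calculation of
  $A(P,Q)$ in (b) applies. Moreover $\val{\one}\equiv\F$, and hence the second
  summand is $\F$ by (a).\qedhere
\end{enumerate}
\end{proof}

We take first-order formulas, in a countable language, to be written with
$\neg$, $\wedge$, $\forall$ and $=^\iota$.

\begin{theorem}[First-order theories]\label{thm:fo}
\leavevmode
\begin{enumerate}[(a)]
\item If a first-order theory has a model with at least two elements, then its
  translation by $\neg_0$, $\wedge_1$ and $\Pi_0^\iota$ is contained in an
  unsaturated member of $\Hint(\neg_0)$.
\item Choose any definitions of negation, conjunction and $\Pi^\iota$, and let $N$
  be that of negation. Every $\HS\in\Hint(N)$ that contains the translation of the
  satisfiable theory
  \[
  \{\forall X_\iota.\forall Y_\iota.\,X=Y,\quad p,\quad\neg q,\quad p\wedge p,
  \quad\neg(p\wedge q),\quad\neg(q\wedge p),\quad\neg(q\wedge q)\}
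  \]
  is saturated. If the definition of conjunction is $\iota$-free, the first
  sentence can be omitted.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[(a)]
\item Let $I$ be the domain of the model. Its functions and relations are monotone
  on the discrete set $\D_\iota$, so they can interpret the corresponding
  parameters in $\M(I)$. By Lemma~\ref{lem:conj}(c) and induction, every
  translated formula has its classical value. Apply Lemma~\ref{lem:set}(b).
\item By Corollary~\ref{cor:model}, $\HS$ has a Henkin model. By the first sentence
  this model has one individual, so $\HS$ contains no disequation at $\iota$. If
  $\HS$ were unsaturated, Theorem~\ref{thm:strict}(c) and the remaining sentences
  would show that conjunction is affine. For an $\iota$-free definition,
  Theorem~\ref{thm:strict}(c) applies directly.\qedhere
\end{enumerate}
\end{proof}

Finally we show that Theorem~\ref{thm:strict} is exact. For a definition $C$ of
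$f\colon\two^n\to\two$, put
\[
\dom_\HS(C):=\{v_\HS(\ov{s})\mid\HS\text{ decides }C\,\ov{s}\}\subseteq\three^n.
\]
Let $J\subseteq\{1,\ldots,n\}$. A function $g\colon\two^J\to\two$ \emph{represents
$f$ on} $R\subseteq\three^n$ if every $\alpha\in R$ satisfies
$\alpha|_J\in\two^J$, and $f(\beta)\equiv g(\alpha|_J)$ for all $\beta\in\two^n$
with $\beta\sqsupseteq\alpha$.

\begin{theorem}[Domains of defined connectives]\label{thm:class}
Let $f\colon\two^n\to\two$, and let $R\subseteq\three^n$ be upward closed. The
following are equivalent.
\begin{enumerate}[(i)]
\item $R\subseteq\dom_\HS(C)$ for some definition $C$ of $f$, some $N$, and some
  unsaturated $\HS\in\Hint(N)$.
\item $R\equiv\dom_\HS(C)$ for some definition $C$ of $f$ and some unsaturated
  $\HS\in\Hint(\neg_0)$.
\item Some $g$ represents $f$ on $R$.
\end{enumerate}
The equivalence also holds if $g$ is required to be affine in (iii), and in (i) and
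(ii) it is required that $C$ be $\iota$-free, or that $\one\in\HS$, or both.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Assume (i), and put $J:=J(C)$. Whenever $C\,\ov{s}$ is
decided, put $g(v_\HS(\ov{s})|_J):=v_\HS(C\,\ov{s})$. This is well defined by
Theorem~\ref{thm:strict}(a,b). Any extension of $g$ to $\two^J$ represents $f$ on
$R$, by Theorem~\ref{thm:pv}(a). If $\one\in\HS$, then $\apart$ is empty at
$\iota$. So under either additional requirement, $\ell_C$ is such an extension by
Theorem~\ref{thm:strict}(c).

Assume (iii). In the general case let $|I|\equiv2$, and express $g$ by a formula
$t_g$ in the variables $P_j$ with $j\in J$, using $\top_0$, $\neg_0$ and
$\wedge_1$. In the affine case let $|I|\equiv1$, and use $\top_0$, $\bot_0$ and
$\oplus$. In both cases $t_g$ has its classical value in $\M(I)$ whenever the $P_j$
with $j\in J$ have values in $\two$.

Let $t_d$ be a pure $\iota$-free formula expressing
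$d(\beta):=f(\beta)\oplus g(\beta|_J)$. Put
\[
t:=\big(t_d=(\top_0\wedge_0\top_0)\big),\qquad
q\vee_0r:=(q\oplus r)\oplus(q\wedge_0r).
\]
In Henkin models $t$ expresses $d$, and $\vee_0$ is disjunction. In $\M(I)$, by
Lemma~\ref{lem:conj}(a), $t$ always has the value $\Un$, and $q\vee_0r$ has the
value $\F$ exactly when both $q$ and $r$ do.

For $\alpha\in R$, let $K_\alpha$ be the $\vee_0$-disjunction of $\bot_0$, the
formulas $\neg_0P_i$ with $\alpha_i\equiv\T$, and the $P_i$ with
$\alpha_i\equiv\F$. Both in Henkin models and in $\M(I)$, it has the value $\F$
exactly at the arguments above $\alpha$. Let $K$ be the $\wedge_0$-conjunction of
$t$ and all the $K_\alpha$.

Since $g$ represents $f$ on $R$, the function $d$ is false wherever some
$K_\alpha$ is. So $K$ still expresses $d$ in Henkin models, and
$C:=\lambda\ov{P}.\,t_g\oplus K$ is a definition of $f$. In $\M(I)$ the formula $K$
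has the value $\F$ on $R$ and the value $\Un$ elsewhere, and $t_g$ has a value in
$\two$ on $R$. Hence $\val{C}(\alpha)\not\equiv\Un$ iff $\alpha\in R$. The set
$\HS_{\M(I)}$ has names for all three truth values, so it satisfies (ii). In the
affine case $C$ is $\iota$-free and $\one\in\HS_{\M(I)}$.
\end{proof}

Call a row $\beta\in\two^n$ \emph{saturating} for $C$ if, for every $N$, every
$\HS\in\Hint(N)$ with $\beta\in\dom_\HS(C)$ is saturated. The \emph{nonlinearity}
of $f$ is the least number of rows in which $f$ differs from an affine function.

\begin{corollary}[Nonlinearity]\label{cor:nonlin}
The least number of saturating rows of an $\iota$-free definition of $f$ is the
nonlinearity of $f$. If definitions may mention $\iota$, the least number is $0$.
\end{corollary}
\begin{proof}
If $C$ is $\iota$-free and $\beta$ is not saturating, then
$f(\beta)\equiv\ell_C(\beta|_{J(C)})$ by Theorems~\ref{thm:strict}(c)
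and~\ref{thm:pv}(a). Since $\ell_C$ depends only on $C$, this gives the lower
bound. For the upper bound, apply Theorem~\ref{thm:class} to a nearest affine
function $g$ and the set $R\subseteq\two^n$ of rows on which $f$ and $g$ agree. For
the last claim take $g:=f$ and $R:=\two^n$.
\end{proof}

Conjunction has nonlinearity $1$. By Lemmas~\ref{lem:conj}(a) and~\ref{lem:set},
no row other than $(\T,\T)$ is saturating for $\wedge_0$. So the usual definition
is optimal among the $\iota$-free ones once its truth constant is replaced by
$\top_0$.

\paragraph{Summary.}
The table shows what the best choice of definitions achieves in an unsaturated set.

\begin{center}
\begin{tabular}{l||c|c}
\textbf{Requirement} & $f$ affine & $f$ not affine\\
\hline
All rows in $\two^n$ decided, $\iota$-free definition & \checkmark & impossible\\
All rows in $\two^n$ decided, $\one\in\HS$ & \checkmark & impossible\\
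All rows in $\two^n$ decided, no further restriction & \checkmark & \checkmark\\
Reduction of all unsaturated semivaluations for $\{f\}$ & \checkmark & impossible
\end{tabular}
\end{center}

\end{document}
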